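# Fine-Tuning Access Reveals the Weights of Deep Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a network that can be fine-tuned through an interface, but not inspected, keeps its weights secret. For smoothed tanh networks of arbitrary depth, we show that it does not. A client can recover every weight in time polynomial in the size of the network and in the magnitude of its weights, without knowing the learning rates. This holds when the outputs are rounded and only tiny updates are allowed. With large updates, it holds when only the signs of the outputs are returned. Without fine-tuning, the same interfaces require exponentially many queries already for two hidden layers. Our algorithm measures the tangent space of the network and reads the layers off that space by linear algebra.

## 1 Introduction

Model extraction (Tramèr et al., 2016) is the problem of recovering the parameters of a model from its answers to queries. A common defense is to return less information, such as a few digits of each output or only a label. Many providers also offer a second kind of access: the client submits training examples, the provider updates a private copy of the model, and the client queries that copy.

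Such access is meant to leave the weights hidden. Casper et al. (2024), for example, describe a "de facto white-box" level of access that permits fine-tuning but not the copying of parameters. Reuel et al. (2024) list as an open problem how the forms of access between black-box and white-box affect the risk of model theft. We study a precise version of this problem. *Can a client with fine-tuning access recover a deep network in polynomial time, even when its predictions alone provably do not allow this?*

We answer yes for fully connected tanh networks whose parameters carry a random perturbation, which may be exponentially small. The exponent of the running time does not depend on the depth. The only condition on the architecture is that the hidden and output layers have at least two units each. Every fine-tuning job that we submit contains at most three examples.

A small gradient step changes the function computed by the network by an element of its tangent space, so a client can measure this space. We show that the tangent space is much easier to decode than the function itself. Its elements are polynomials in the neurons, and products and quotients of subspaces expose the neurons one layer at a time. We then use one or two further gradient steps to turn coarse answers into precise ones.

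Our results concern polynomial-time computation with polynomially many bits of internal precision. They do not give a practical attack on a model trained in 32-bit arithmetic.

## 2 Related Work

Most work on extraction assumes exact predictions. For ReLU networks, polynomial-time guarantees are known for one hidden layer (Chen et al., 2021) and for a class of networks with two hidden layers (Daniely & Granot, 2023). The latter work uses the same kind of perturbation as we do. Attacks on deeper networks (Carlini et al., 2020; Rolnick & Körding, 2020; Asselineau et al., 2026) are supported in part by heuristics and experiments. Milli et al. (2019) extract one hidden layer from input gradients, and Tang et al. (2026) recover input-convex polynomial networks. Carlini et al. (2024) recover the last layer of a language model. They also obtain logits from labels by bisecting on a controllable shift, a device that we use too.

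Deep tanh networks are generically determined by their functions (Fefferman, 1994; Vlačić & Bölcskei, 2021), and Fiedler et al. (2023) recover entangled weights of pyramidal networks. Grohs & Trödler (2026b) study full rank and stable sampling, and we claim no novelty for the rank statement in Lemma 2(a). Grohs & Trödler (2026a) prove limits on learning tanh networks at finite precision. Our lower bound is a simple smoothed result of that kind. We know of no earlier polynomial-time guarantee for extracting a deep network through fine-tuning.

Several of our tools are standard. The first-order effect of a gradient step is given by the tangent kernel (Jacot et al., 2018). Liu et al. (2018) query a linear learner before and after one example to find its learning rate, and we take the same kind of difference. We use Jennrich's simultaneous diagonalization (Leurgans et al., 1993; Bhaskara et al., 2014) and a theorem of Ax (1971). Products and quotients of spaces of sampled functions are also used in attacks on code-based cryptosystems (Couvreur et al., 2017).

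## 3 Extraction with Fine-Tuning Access

**Network.** There are $L\ge1$ hidden layers of widths $n_1,\dots,n_L\ge2$, and $q=n_{L+1}\ge2$ outputs. For $x\in\mathbb R^d$,
$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\tanh z_l,\qquad f_\theta(x)=z_{L+1}.$$
The vector $\theta\in\mathbb R^P$ collects the weights and biases, and $w=\max_{l\ge1}n_l$. We assume $\theta=\bar\theta+\xi$, where $\bar\theta$ is arbitrary with $\|\bar\theta\|_\infty\le B$ and $\xi$ is uniform on $[-\rho,\rho]^P$. Here $B\ge1\ge\rho>0$.

**Provider.** A *lesson* is a triple $(x,y,\eta)$ of an input, a label $y\in\mathbb R^q$, and a learning-rate multiplier $\eta\in[0,1]$. The provider takes one gradient step on the square loss, in exact arithmetic:
$$\theta\leftarrow\theta+\eta M\Phi_\theta(x)^\top\big(y-f_\theta(x)\big),\qquad \Phi_\theta(x)=\partial f_\theta(x)/\partial\theta. \tag{1}$$
The preconditioner $M$ is a fixed symmetric matrix with eigenvalues in $[1/\Lambda,\Lambda]$. We call it *layerwise* if it multiplies the parameters of layer $l$ by a scalar $\mu_l$. Plain SGD is layerwise.

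**Client.** The client knows the architecture and $B,\rho,\Lambda$, but not $\bar\theta$, $\xi$ or $M$. Given $\epsilon,\delta\in(0,1/2]$, it must find $\theta$ to within $\epsilon$ in every coordinate, with probability at least $1-\delta$ over $\xi$ and its own coins. Recovery is up to permutations and sign changes of hidden neurons, which preserve $f_\theta$.

**Interaction.** A *session* starts from a fresh copy of $\theta$ and consists of lessons followed by queries. It is *small* if it moves the parameters by at most $1$ in Euclidean norm. A query $x$ returns $F$ applied to each output of the current copy. We consider three choices of $F$.

- **Real answers:** $F(z)=z$, to as many bits as the client reads.
- **Rounded answers:** $F(z)=2^{-K}\lfloor2^Kz\rfloor$ for an integer $K\ge0$.
- **Sign answers:** $F(z)$ only tells whether $z\ge0$.

We write $N=P+B+\log\frac{\Lambda}{\rho\epsilon\delta}$. A quantity is *moderate* if it is at most $2^{N^{O(1)}}$. All constants hidden in $O(\cdot)$ are absolute.

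## 4 The Extraction Algorithm

We first describe the algorithm for real answers. We then explain how to simulate real answers in the other two cases.

### 4.1 General Algorithm

Most of the work takes place on the line $x=te_1$. On this line we replace $h_0$ by $t$ and $W_1$ by its first column, which leaves $P_0\le P$ parameters. Define
$$s_{l,k}=1-h_{l,k}^2,\qquad D_l=\operatorname{diag}(s_l),\qquad J_{L+1}=I_q,\qquad J_l=J_{l+1}W_{l+1}D_l,$$
$$u_{l,k}=J_{l+1}W_{l+1}e_k,\qquad H_l=\operatorname{span}\{1,h_{l,1},\dots,h_{l,n_l}\},\qquad H_0=\operatorname{span}\{1,t\}.$$
Thus $J_l=\partial f/\partial z_l$ and $u_{l,k}=\partial f/\partial h_{l,k}$. The $P_0$ partial derivatives of $f$ with respect to the parameters span the *tangent space*
$$V=\Big\{\sum_{l=1}^{L+1}J_la_l\ :\ a_l\in H_{l-1}^{\,n_l}\Big\}. \tag{2}$$

The product of two spaces of functions is the span of their pointwise products. Writing $u^{(1)}$ for the first coordinate of $u$, we also define the quotient
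$$(V:u)=\{v^{(1)}/u^{(1)}\ :\ v\in V,\ u^{(1)}v=v^{(1)}u\}.$$

The algorithm stores each function by its values on a *pool* of $m=3Pw$ points $t_j=t_0+j\gamma$, $0\le j<m$. Here $t_0$ is uniform in $[0,1/2]$. Put $\chi(t)=(1,t^2,t^4,\dots)^\top$, of whatever length is needed. The small numbers $\gamma$ and $\tau$ have moderate inverses and are fixed in the Appendix.

**Algorithm 1: The client**

1. Query $f_\theta$ on the pool to accuracy $\tau^2$, obtaining $\hat f$.
2. For $j=0,\dots,P_0-1$, open a session with the lesson $(t_je_1,\ \hat f(t_j)+\tau\chi(t_j),\ 1)$. Call the resulting parameter $\theta_j$. Query $f_{\theta_j}$ on the pool to accuracy $\tau^2$.
3. Estimate $V$ by the span of the vectors $(f_{\theta_j}-f_\theta)/\tau$, and run Algorithm 2.
4. For $i=2,\dots,d$, query $f_\theta(te_1+\tau e_i)$ on the pool to accuracy $\tau^2$. Find column $i$ of $W_1$ by least squares from $J_1W_1e_i\approx\big(f_\theta(te_1+\tau e_i)-f_\theta(te_1)\big)/\tau$.

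**Algorithm 2: Reconstruction from the tangent space**

Set $z_{L+1}=f_\theta$, $J_{L+1}=I$ and $H_L=(V:e_1)$. For $l=L,\dots,1$:

1. Choose an orthonormal basis $\varphi=(\varphi_1,\dots,\varphi_{n_l})$ of the part of $H_l$ orthogonal to constants. Find all vectors $p$ of polynomials of degree at most two in $\varphi$ with $J_{l+1}p\in V$. Let $\mathcal S$ be the space of symmetric matrices given by the quadratic parts of $p^{(1)}$.
2. Project two independent standard Gaussian matrices onto $\mathcal S$, obtaining $X$ and $Y$. Let $g_1,\dots,g_{n_l}$ be the inner products of $\varphi$ with the unit eigenvectors of $XY^{-1}$.
3. Regress $z_{l+1}$ on $1,g_1,\dots,g_{n_l}$. Let $u$ be $J_{l+1}$ times the coefficient of $g_k$, and set $T_k=(V:u)$.
4. Set $Q_k=\operatorname{span}\{1,g_k,g_k^2\}$. For each $k$, pick $j\ne k$ and find a nonzero $g\in Q_k$ with $gT_j\subseteq Q_jT_k+Q_kH_l$. Let $r_\pm$ be its roots as a polynomial in $g_k$, and set $h_{l,k}=(2g_k-r_+-r_-)/(r_+-r_-)$.
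5. Regress $z_{l+1}$ on $(h_l,1)$ to obtain $W_{l+1}$ and $b_{l+1}$. Compute $z_l=\operatorname{artanh}h_l$, the matrix $J_l$, and $H_{l-1}=(s_{l,2}T_1\cap s_{l,1}T_2)/(s_{l,1}s_{l,2})$.

Finally, regress $z_1$ on $(t,1)$.

### 4.2 Rounded Answers

To measure an output precisely, the client appends a lesson that pushes this output upward. It bisects on $\eta$ to find the values at which the rounded answer changes. At these values the output is known exactly, and polynomial extrapolation to $\eta=0$ gives the output before the lesson.

### 4.3 Sign Answers

The client appends a lesson with a very large label, which saturates every hidden neuron. The new output is then essentially an affine function of $\eta(y-f)$. A second lesson in effect changes only the last layer, so bisection on its label measures this affine function. Three choices of $(y,\eta)$ determine $f$.

## 5 Theoretical Results

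**Definition 1.** An interface is *polynomially extractable* if one client algorithm meets the goal of Section 3 in time $N^{O(1)}$, for every architecture and every $\bar\theta$.

Table 1 summarizes our results. All proofs are in the Appendix.

| Answers | No lessons | Small sessions | Arbitrary sessions |
|---|:---:|:---:|:---:|
| Rounded, $K=C(L\log N+\log\Lambda)$ | × | ✓ | ✓ |
| Signs | × | × | ✓ |

*Table 1. Polynomial extractability for layerwise $M$. Here $C$ is a large constant. The first row holds for every $M$.*

### 5.1 Extraction from Real Answers

**Theorem 1.** *Fine-tuning with real answers is polynomially extractable for every $M$. Algorithm 1 uses at most $P$ lessons and $O(P^2w)$ queries.*

The theorem rests on three lemmas. We call the weights *generic* if they satisfy the following conditions, which hold almost surely:

- No weight is zero.
- For $l\ge2$, any two columns of $W_l$ are linearly independent.
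- The entries of the first column of each $W_l$ are linearly independent over $\mathbb Q$.

**Lemma 1.** *For generic weights and any biases, the functions $t$ and $h_{l,k}(t)$, over all hidden neurons, are algebraically independent.*

We may therefore treat the neurons as formal variables and $V$ as a space of polynomials. The next lemma gives the identities behind Algorithm 2.

**Lemma 2.** *Let the weights be generic, $1\le l\le L$ and $j\ne k$. Write $s_k=s_{l,k}$, $T_k=(V:u_{l,k})$ and $Q_k=\operatorname{span}\{1,h_{l,k},h_{l,k}^2\}$. Then:*

*(a) $\dim V=P_0$ and $(V:e_1)=H_L$.*

*(b) A vector $p$ of polynomials of degree at most two in $h_l$ satisfies $J_{l+1}p\in V$ if and only if $p=a+W_{l+1}D_lc$ with $a\in H_l^{\,n_{l+1}}$ and $c\in\mathbb R^{n_l}$.*

*(c) $T_k=H_l+s_kH_{l-1}$.*

*(d) $\{g\in Q_k:\ gT_j\subseteq Q_jT_k+Q_kH_l\}=\mathbb Rs_k$.*

*(e) $s_jT_k\cap s_kT_j=s_js_kH_{l-1}$.*

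It remains to transfer these identities to the pool. A *short polynomial* is an integer polynomial in $(t,h,W)$ of degree $N^{O(1)}$ whose absolute coefficients have a moderate sum. A *short list* consists of at most $m$ vectors of a common length at most $P$, whose entries are short polynomials of degree at most one in $t$.

**Lemma 3.** *Fix $N^{O(1)}$ short lists and moderately many nonzero short polynomials. There are moderate $1/\gamma$ and $\kappa$, depending only on the size bounds, such that the following hold with probability at least $1-\delta/2$ over $\xi$ and $t_0$.*

*(a) The members of each list satisfy the same linear relations on the pool as they do as polynomials in $(t,h)$. The nonzero singular values of their matrix of samples lie in $[1/\kappa,\kappa]$.*

*(b) If a list $p_1,\dots,p_r$ is linearly independent for generic weights, then the $r\times r$ matrix $\big(\chi(t_j)^\top p_i(t_j)\big)_{j<r,\,i\le r}$ has an inverse of norm at most $\kappa$.*

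*(c) Each of the nonzero polynomials has absolute value at least $1/\kappa$ on the pool.*

### 5.2 Extraction from Coarse Answers

**Theorem 2.** *There is a constant $C$ such that fine-tuning with answers rounded to $K\ge C(L\log N+\log\Lambda)$ bits is polynomially extractable for every $M$. Each session has at most two lessons and moves the parameters by at most $1/P$. Each label is within distance $2$ of the current output.*

Thus a limit on the size of the updates does not protect the weights. Without such a limit, one bit per output suffices.

**Theorem 3.** *Fine-tuning with sign answers is polynomially extractable for layerwise $M$. Each session has at most three lessons.*

### 5.3 The Necessity of Fine-Tuning

**Theorem 4.**

*(a) Let $d\ge3$, $(n_1,n_2,q)=(d,2,2)$, $B=8d^2$, $\rho=1$ and $\epsilon=1/4$. Suppose the answers are signs or are rounded to $K\le d$ bits. A client that gives no lessons and succeeds with probability $1/2$ for every $\bar\theta$ needs at least $2^{d-2}$ queries.*

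*(b) If $B>2w+2$, sign answers from any number of small sessions do not suffice for extraction.*

**An exponential separation.** For the networks in Theorem 4(a) and $\Lambda=d^{O(1)}$, we have $N=O(d^2)$. Hence, for every $K$ between a constant multiple of $\log d$ and $d$, extraction takes polynomial time with fine-tuning and exponentially many queries without it.

## 6 Discussions and Extensions

**The client need not choose the updates.** Algorithm 2 uses only $V$ and $f_\theta$. With real answers, any $P_0$ versions $\theta+\tau\Delta_j$ of the model can replace the lessons, for a sufficiently small $\tau$ of moderate inverse. It suffices that the $\Delta_j$ have moderate norm and that their restrictions to the $P_0$ relevant coordinates form a matrix with a moderate inverse. The loss and the optimizer that produced them play no role.

**Other distributions and logistic units.** The upper bounds use only that $\theta$ lies in $[-2B,2B]^P$ and has a moderate density. A network of logistic units becomes a tanh network under a linear change of parameters with condition number $P^{O(1)}$, which turns $M$ into another positive definite matrix. Theorems 1 and 2 therefore hold for logistic networks as well.

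## 7 Conclusions and Open Problems

For smoothed tanh networks, fine-tuning access yields the weights in polynomial time, and it can be exponentially more powerful than prediction access with the same output precision. Three questions remain.

**Other activations.** Algorithm 2 uses the identity $\tanh'=1-\tanh^2$. We do not know a substitute for GELU or for attention layers.

**Noisy training.** Our client relies on repeating a lesson exactly. How much fresh noise in the updates is needed to prevent extraction?

**Fewer bits with small updates.** Can the factor $L$ in Theorem 2 be removed?

# Appendix

## A Details of the Proofs

### A.1 Independence of the Neurons

We use the following theorem of Ax (1971). *If $y_1,\dots,y_r\in\mathbb C[[t]]$ have zero constant terms and are linearly independent over $\mathbb Q$, then $\mathbb C(t)(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r$ over $\mathbb C(t)$.*

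**Proof of Lemma 1.** Suppose by induction that $t$ and the neurons of layers $1,\dots,l-1$ are algebraically independent. Put $y_{i,k}=2(z_{i,k}(t)-z_{i,k}(0))$ for $i\le l$.

A relation $\sum_ic_i^\top y_i=0$ with rational vectors $c_i$ says that $\sum_ic_i^\top W_ih_{i-1}$ is constant. The induction hypothesis gives $c_i^\top W_i=0$, and genericity gives $c_i=0$. So Ax's theorem applies.

Both $y_{i,k}$ and $e^{y_{i,k}}=e^{-2z_{i,k}(0)}(1+h_{i,k})/(1-h_{i,k})$ lie in $\mathbb C(t,h_1,\dots,h_l)$. This field therefore has transcendence degree at least $n_1+\dots+n_l$ over $\mathbb C(t)$, which completes the induction. ∎

### A.2 Structure of the Tangent Space

For vectors $a,p$, let $a\wedge p$ be the array of minors $a_ip_j-a_jp_i$.

**Lemma 4.** *Let the weights be generic, $W=W_{l+1}$ and $a\in H_l^{\,n_{l+1}}$. Let $\zeta,p$ be vectors of polynomials in $t,h_1,\dots,h_{l-1}$.*

*(i) If some coordinate of $a+WD_l\zeta$ is zero, then $\zeta=0$.*

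*(ii) If $(a+WD_l\zeta)\wedge(WD_lp)=0$, then $\zeta\wedge p=0$, and $a\wedge We_k=0$ whenever $p_k\ne0$.*

**Proof.** (i) The coefficient of $h_{l,k}^2$ in coordinate $j$ is $-W_{jk}\zeta_k$, and $W_{jk}\ne0$.

(ii) For $j\ne k$, the coefficient of $h_{l,j}^2h_{l,k}^2$ is $(\zeta_jp_k-\zeta_kp_j)\,We_j\wedge We_k$. Genericity gives $\zeta\wedge p=0$, and hence $(WD_l\zeta)\wedge(WD_lp)=0$. What remains is
$$\sum_ks_{l,k}\,p_k\,(a\wedge We_k)=0.$$
The polynomials $s_{l,k}$ and $s_{l,k}h_{l,i}$, over all $k$ and $i$, have distinct leading monomials. They are thus linearly independent over the polynomials in the lower variables, and each term of the sum vanishes. ∎

**Proof of Lemma 2.** An element $v=\sum_iJ_ia_i$ of $V$ equals $\zeta_{L+1}$, where
$$\zeta_1=a_1,\qquad\zeta_{i+1}=a_{i+1}+W_{i+1}D_i\zeta_i. \tag{3}$$
The vector $\zeta_i$ involves only $t,h_1,\dots,h_{i-1}$.

(a) If $v=0$, Lemma 4(i) gives $\zeta_L=0$ and then $a_{L+1}=0$. Descending, every $a_i$ vanishes, so $\dim V=P_0$. If $v$ is parallel to $e_1$, its second coordinate is zero. Then $\zeta_L=0$ and $v=a_{L+1}$, which gives $(V:e_1)=H_L$.

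(b) Suppose $J_{l+1}p=v$. Then (3), started at level $l+1$ from $\zeta_{l+1}-p$, ends in zero. By Lemma 4(i), $p=\zeta_{l+1}=a_{l+1}+W_{l+1}D_l\zeta_l$. The coefficients of $h_{l,k}^2$ in $p$ are constants, so $\zeta_l$ is constant. Conversely, take $a_{l+1}=a$, $a_l=c$ and all other $a_i=0$.

(c) Put $p_l=e_k$ and $p_{i+1}=W_{i+1}D_ip_i$, so that $p_{L+1}=s_ku_{l,k}$. By Lemma 4(i), no coordinate of $p_i$ is zero for $i>l$. In particular, no entry of $u_{l,k}$ or $J_l$ is zero.

Suppose $v\wedge u_{l,k}=0$. Lemma 4(ii), applied for $i=L,\dots,l$, gives $\zeta_i\wedge p_i=0$ at each level. For $i>l$ it also shows that $a_{i+1}$ is parallel to two independent columns of $W_{i+1}$, so $a_{i+1}=0$. For $i=l$ it gives $a_{l+1}=gW_{l+1}e_k$ with $g\in H_l$, and $\zeta_l=g'e_k$.

Since $n_l\ge2$, some coordinate of $\zeta_l$ is zero. If $l\ge2$, Lemma 4(i) gives $\zeta_{l-1}=0$. In all cases $\zeta_l=a_l$, so $g'\in H_{l-1}$ and $v=(g+s_kg')u_{l,k}$. Conversely, every such $v$ lies in $V$ by (2).

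(d) By (c), $s_kT_j=s_kH_l+s_j(s_kH_{l-1})\subseteq Q_kH_l+Q_jT_k$. Conversely, let $g$ satisfy the inclusion, so that $gs_jh_{l-1,1}\in Q_jT_k+Q_kH_l$. Taking the coefficient of $h_{l-1,1}$ gives $gs_j\in Q_js_k$. As $s_j$ and $s_k$ are coprime, $g\in\mathbb Rs_k$.

(e) If $s_j(g+s_kg')\in s_kT_j$ with $g\in H_l$ and $g'\in H_{l-1}$, then $s_k$ divides $g$, so $g=0$. The reverse inclusion follows from (c). ∎

### A.3 Conditioning of the Pool

**Proof of Lemma 3.**

*Step 1: short polynomials are rarely small.* For fixed $t_0$ and $W$, the map from the hidden biases to $(z_1(t_0),\dots,z_L(t_0))$ is triangular with Jacobian one. Also $|z_{l,k}|\le2BP$, so $\tanh'(z_{l,k})\ge e^{-4BP}$. Hence $(t_0,h(t_0),W)$ has density at most $2(e^{4BP}/\rho)^P$. It has at most $P$ coordinates, all in $[-2B,2B]$.

Let $0<\beta<1$. A univariate polynomial of degree $k$ with leading coefficient $c$ has absolute value at least $|c|\beta^k$ at distance $\beta$ or more from its roots. This excludes a set of measure at most $2k\beta$. Apply this to one variable at a time, passing to the leading coefficient each time. A nonzero integer polynomial of degree $D$ is then at least $\beta^D$ in absolute value, outside a subset of the box of measure at most $2D\beta(4B)^P$.

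For a suitable moderate $1/\beta$, a union bound now applies. With probability at least $1-\delta/2$, any moderate number of given nonzero short polynomials all have moderate inverses at $t_0$. We apply this to the polynomials in the statement and to the Wronskians defined next.

*Step 2: Wronskians.* Fix a list. Choose a maximal sublist $p_1,\dots,p_r$ that is linearly independent over the field $\mathbb Q(W)$, and put $\tilde p_i=\chi^\top p_i$. The entries of $p_i$ have degree at most one in $t$, so the $\tilde p_i$ are also independent over $\mathbb Q(W)$. By Lemma 1, for almost every $W$ they are linearly independent analytic functions of $t$. Their Wronskian is then not identically zero.

Differentiation in $t$ follows the rules $h_0'=1$ and $h_l'=D_lW_lh_{l-1}'$. It raises the degree by at most $3L$ and multiplies the sum of absolute coefficients by a moderate factor. So the derivatives of the $\tilde p_i$ of order at most $r$ are short polynomials, and the Wronskian is a nonzero short polynomial. By Step 1 and Cramer's rule, the Wronskian matrix at $t_0$ has a moderate inverse. None of these bounds depends on $\gamma$.

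*Step 3: from derivatives to samples.* The $j$-th forward difference of $\tilde p_i$ at $t_0$, divided by $\gamma^j$, differs from its $j$-th derivative by at most a moderate multiple of $\gamma$. Choose a moderate $1/\gamma\ge2m$ so large that the matrix of these difference quotients, for $j<r$, also has a moderate inverse. This matrix is the product of a matrix of norm at most $r(2/\gamma)^r$ and $(\tilde p_i(t_j))_{j<r,\,i\le r}$. The latter therefore has a moderate inverse, which proves (b).

Since $\|\chi(t_j)\|\le\sqrt P$, the $r$-th singular value of the sample matrix of the whole list has a moderate inverse too. For every $W$, the list has rank at most $r$ as a list of polynomials, because the larger minors of its coefficient matrix vanish identically. The two ranks are thus equal, and so are the two spaces of relations. The sample values are moderate, which completes (a).

Finally, short polynomials have moderate derivatives in $t$. So (c) follows from Step 1 when $\gamma$ is small enough. ∎

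### A.4 Extraction from Real Answers

**Proof of Theorem 1.** Let $\mathcal B$ be the basis of $V$ formed by the partial derivatives. We apply Lemma 3 to the following lists, for all $l$ and all $j\ne k$:

1. $\mathcal B$.
2. The vectors $u^{(1)}v-v^{(1)}u$ for $v\in\mathcal B$, where $u=e_1$ or $u=u_{l,k}$.
3. The monomials of degree at most two in $h_l$.
4. $\mathcal B$ together with the products of these monomials and the columns of $J_{l+1}$.
5. The distinct monomials obtained by multiplying $h_{l,j}^ah_{l,k}^{a'}$, for $a,a'\le2$, by $1$ or by a variable of layer $l$ or $l-1$.
6. The spanning lists of $T_k$, of $Q_jT_k+Q_kH_l$ and of $s_jT_k+s_kT_j$ given by Lemma 2(c).

Each list has at most $\max\{P(w+2),27w\}\le m$ members, since $P\ge10$. The nonzero polynomials are the weights, the $s_{l,k}$, the entries of $u_{l,k}$ and $J_l$ for $l\le L$, and $1+\sigma^\top h_l$ for all $\sigma\in\{\pm1\}^{n_l}$. The last family is needed only for Theorem 3.

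We condition on the event of Lemma 3. We enlarge $\kappa$ so that it exceeds $2^N$, $\Lambda$ and $P/\delta$. We also make it bound $f$, the $z_l$ and their first two derivatives in $(\theta,x)$, for $\|\theta\|_\infty\le3B$ and $\|x\|_\infty\le1$. Call a matrix *well conditioned* if its nonzero singular values lie between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$.

*Measuring $V$.* By (1) and Taylor's theorem, at every pool point $t$,
$$\frac{f_{\theta_j}(t)-f_\theta(t)}{\tau}=\Phi_\theta(t)M\Phi_\theta(t_j)^\top\chi(t_j)+O(\kappa^{O(1)}\tau).$$
The main terms form the matrix $AM_0A_0^\top$. Here $A$ is the sample matrix of $\mathcal B$, $A_0$ is its matrix from Lemma 3(b), and $M_0$ is a $P_0\times P_0$ principal submatrix of $M$. This matrix has column space $V$ and least singular value at least $1/(\kappa^2\Lambda)$. Algorithm 1 therefore finds $V$ with error $\kappa^{O(1)}\tau$, where we compare subspaces by their orthogonal projections.

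*Correctness on exact data.* By Lemma 3(a), the identities of Lemma 2 hold on the pool. Suppose iteration $l$ starts with the correct $z_{l+1}$, $J_{l+1}$ and $H_l$. Write $h_l=E^\top\varphi+\text{const}$. By list 3, $E$ is invertible and well conditioned. Lemma 2(b) gives
$$\mathcal S=\{E\operatorname{diag}(\lambda)E^\top:\lambda\in\mathbb R^{n_l}\}.$$
Hence $XY^{-1}=E\operatorname{diag}(\lambda_k/\lambda_k')E^{-1}$, where $\lambda,\lambda'$ are independent Gaussian vectors with a nonsingular, well conditioned covariance. With probability at least $1-\delta/(2L)$, all the numbers $|\lambda_k|$, $|\lambda_k'|$ and $|\lambda_j/\lambda_j'-\lambda_k/\lambda_k'|$ lie between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$. For the differences, this follows by conditioning on $\lambda'$.

The eigenvectors are then the normalized columns of $E$. After relabeling, $g_k=\alpha_kh_{l,k}+\beta_k$, with $|\alpha_k|$, $1/|\alpha_k|$ and $|\beta_k|$ at most $\kappa^{O(1)}$. Step 3 finds $u_{l,k}/\alpha_k$, and so $T_k$. By Lemma 2(d), the roots in step 4 are $\beta_k\pm\alpha_k$, which gives $\pm h_{l,k}$.

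We absorb the labels and signs by a symmetry of the network. This preserves $V$ and all the bounds above. Step 5 is then correct by Lemma 2(e), and the induction continues.

*Stability.* We use two standard perturbation facts (Stewart & Sun, 1990). Suppose a matrix is perturbed by $e\le\kappa^{-C}$, for a large constant $C$.

- If the matrix is well conditioned, truncating the singular value decomposition recovers its rank exactly. It also recovers its kernel, range and pseudoinverse with error $\kappa^{O(1)}e$.
- Suppose the matrix has a well conditioned eigenvector basis, and eigenvalues of size at most $\kappa^{O(1)}$ with gaps at least $\kappa^{-O(1)}$. Then its unit eigenvectors change by at most $\kappa^{O(1)}e$.

We store each subspace by an orthonormal basis. A computed basis is close to some orthonormal basis of the exact subspace, so it suffices to examine exact data.

The matrices used for the quotients, the linear system in step 1, the regressions, the sum in step 4 and the intersection in step 5 are sample matrices from lists 1–6, up to well conditioned changes of basis. They are therefore well conditioned. The map from $p$ to the quadratic part of $p^{(1)}$ is well conditioned because every weight has absolute value at least $1/\kappa$.

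The remaining linear map is the one in step 4. It sends $g$ to its products with a basis of $T_j$, projected orthogonally to $Q_jT_k+Q_kH_l$. In the Euclidean norm on monomial coefficients,
$$\operatorname{dist}(gs_jh_{l-1,1},\ Q_jT_k+Q_kH_l)\ \ge\ \operatorname{dist}(gs_j,\ Q_js_k)\ =\ \|s_j\|\operatorname{dist}(g,\mathbb Rs_k).$$
By list 5, this norm agrees with the norm on the pool up to a factor $\kappa$. So this map is well conditioned as well.

All divisions, and the derivative of $\operatorname{artanh}$, have denominators at least $\kappa^{-O(1)}$ by Lemma 3(c). The two roots in step 4 are $2|\alpha_k|$ apart. One iteration is a constant-depth composition of these operations, so it multiplies the error by $\kappa^{O(1)}$. The last step of Algorithm 1 is well conditioned because the columns of $J_1$ belong to $\mathcal B$.

The final error is $\kappa^{O(L)}\tau$. It is at most $\epsilon$ for $\tau=\epsilon\kappa^{-CL}$ with a large constant $C$, and $1/\tau$ is moderate. The total failure probability is at most $\delta$.

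*Cost.* There are $P_0$ lessons and $(P_0+d)m=O(P^2w)$ queries. All matrices have polynomial size, and $N^{O(1)}$ bits suffice for every number, including the random ones. Singular value decompositions and eigenvectors can be computed to this accuracy in polynomial time (Pan & Chen, 1999). ∎

To prove Theorems 2 and 3, it now suffices to compute $f=f_{\theta'}(x)$ to accuracy $\tau^2$ for the pairs $(\theta',x)$ in Algorithm 1. Each such $\theta'$ is reached by at most one lesson, which the client repeats at the start of every session. Moreover, $\|\theta'-\theta\|\le\kappa^{O(1)}\tau\le1/(2P)$.

### A.5 Extraction from Rounded Answers

**Proof of Theorem 2.** Put $\Gamma=(8PB)^{L+2}$ and $G=2\Lambda\Gamma^4$. Choose $k=N^{O(1)}$ with $G2^{-k}\le\tau^2/2$. By discarding bits, we may take $K$ to be the least integer with $2^K\ge8kG^5$. This is $O(L\log N+\log\Lambda)$.

On the strip $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$ and $|\tanh'z|\le2$. Perturb each coordinate of $\theta'$ by a complex number of modulus at most $1/\Gamma$. Since $\|\theta'\|_\infty\le3B$, induction on $l$ shows that each entry of $z_l$ changes by at most $(8PB)^l/\Gamma<\pi/4$. So each output is holomorphic and bounded by $\Gamma$ on this polydisc. Cauchy's estimate gives $\|\Phi\|\le\Gamma^3$ for $\Phi=\Phi_{\theta'}(x)$.

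Fix an output $a$. Let $\hat f$ be the rounded answer at $x$, and append the lesson $(x,\hat f+e_a,\eta)$. Let $\psi(\eta)$ be output $a$ at $x$ afterwards. The parameters move by at most $2\Lambda\Gamma^3|\eta|$, so $\psi$ is holomorphic and bounded by $G$ for $|\eta|\le1/G$. Hence
$$|\psi^{(i)}(\eta)|\le i!\,G(2G)^i\qquad\text{for }|\eta|\le1/(2G). \tag{4}$$

The output bias gives $\|\Phi^\top e_a\|\ge1$. Therefore
$$\psi'(0)=e_a^\top\Phi M\Phi^\top(e_a+\hat f-f)\ \ge\ 1/\Lambda-\Lambda\Gamma^72^{-K}\ \ge\ 2/G.$$
By (4), $1/G\le\psi'\le2G^2$ on $[0,\bar\eta]$, where $\bar\eta=1/(8G^4)$. On this interval $\psi$ rises by at least $k2^{-K}$. It thus crosses each known level $c_i=\hat f_a+i2^{-K}$, $1\le i\le k$, exactly once. The crossing points are at least $2^{-K}/(2G^2)$ apart.

Bisection with $O(\log(1/\nu))$ sessions finds $\eta_i\in[0,\bar\eta]$ within $\nu$ of the $i$-th crossing. For $\nu\le2^{-K}/(8G^2)$, the $\eta_i$ are at least $2^{-K}/(4G^2)$ apart, and each Lagrange basis polynomial is at most $2^{Kk}$ in absolute value at zero.

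Let $I$ be the polynomial of degree less than $k$ through the points $(\eta_i,c_i)$. The interpolation remainder formula, (4) and $|\psi(\eta_i)-c_i|\le2G^2\nu$ give
$$|I(0)-\psi(0)|\le G(2G\bar\eta)^k+2G^2\nu\,k\,2^{Kk}.$$
This is at most $\tau^2$ for a moderate $1/\nu$, and $\psi(0)=f_a$. The added lesson moves the parameters by at most $G\bar\eta\le1/(2P)$. ∎

### A.6 Extraction from Sign Answers

**Proof of Theorem 3.** Let $h_l$, $J_l$ and $f$ denote values at $(\theta',x)$. This pair is within $\kappa^{O(1)}\tau$ of $\theta$ and a pool point. By Lemma 3(c), for all $l\le L$, all $k$ and all sign vectors $\sigma$,
$$|e_1^\top J_le_k|\ge\frac1{2\kappa},\qquad|1+\sigma^\top h_l|\ge\frac1{2\kappa}. \tag{5}$$
Put $R=(\kappa/\tau)^C$ for a large constant $C$. Call an error *negligible* if it is at most $R^{O(L)}e^{-\sqrt R}$. Such errors are far below the accuracy we need.

*The saturating lesson.* Append a lesson $(x,y,\eta)$ for which $c=\eta(y-f)$ satisfies $\|c-Re_1\|\le2\kappa$. Mark the new values at $x$ by tildes. By (1),
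$$\tilde z_{l,k}=(W_l\tilde h_{l-1}+b_l)_k+\mu_l\,(c^\top J_le_k)\,(1+h_{l-1}^\top\tilde h_{l-1}). \tag{6}$$

We claim that each hidden $\tilde h_l$ is entrywise within $e^{-\sqrt R}$ of a sign vector $\sigma_l$ that does not depend on $c$. We argue by induction on $l$, using three observations about (6).

- The first term is at most $3BP$ in absolute value.
- By (5), $c^\top J_le_k$ has the sign of $e_1^\top J_le_k$ and absolute value at least $R/(4\kappa)$.
- For $l=1$, the last factor is $1+\|x\|^2$. For $l>1$, by (5) and the induction hypothesis, it has the sign of $1+h_{l-1}^\top\sigma_{l-1}$ and absolute value at least $1/(4\kappa)$.

So $|\tilde z_{l,k}|\ge\sqrt R$, with a sign independent of $c$. This proves the claim.

At the output layer, (6) now gives, up to a negligible error,
$$\tilde f=W_{L+1}\sigma_L+b_{L+1}+\mu_{L+1}(1+h_L^\top\sigma_L)\,c. \tag{7}$$

*The measuring lesson.* Append a further lesson $(x,y',1/(2\Lambda P))$ with $\|y'\|_\infty\le R^2$. The parameters before this lesson are at most $R^2$ in absolute value. Every term of every hidden-layer gradient contains a factor $1-\tilde h_{L,k}^2\le2e^{-\sqrt R}$. So the hidden parameters, and with them the hidden neurons, change negligibly. Up to a negligible error, the new output is
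$$(1-\omega)\tilde f+\omega y',\qquad\omega=\frac{\mu_{L+1}(1+n_L)}{2\Lambda P}\in[\kappa^{-O(1)},\tfrac12].$$

Its $a$-th sign therefore compares $y_a'$ with coordinate $a$ of $Z(c)=-\frac{1-\omega}{\omega}\tilde f$, up to a negligible tolerance. Since $\|Z(c)\|_\infty\le R^2$, bisection finds $Z(c)$ to accuracy $1/R$ with $O(q\log R)$ sessions. By (5) and (7), up to a negligible error,
$$Z(c)=Z_0+\alpha c,$$
where the vector $Z_0$ and the scalar $\alpha$ do not depend on $c$, and $|\alpha|\ge\kappa^{-O(1)}$.

*Solving for $f$.* Use the three saturating lessons with
$$(y,\eta)=(Re_1,1),\qquad((R+1)e_1,1),\qquad(2Re_1,\tfrac12).$$
They give $c=Re_1-f$, $c=Re_1+e_1-f$ and $c=Re_1-f/2$. Call the measured vectors $Z_1,Z_2,Z_3$. Up to entrywise errors $O(1/R)$,
$$Z_2-Z_1=\alpha e_1,\qquad Z_3-Z_1=\alpha f/2.$$
These equations give $f$ with error $\kappa^{O(1)}/R\le\tau^2$. All labels have $N^{O(1)}$ bits. ∎

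### A.7 The Lower Bounds

**Proof of Theorem 4.** (a) Draw $\sigma$ uniformly from $\{\pm1\}^d$. Define $\bar\theta$ as follows.

- The first layer has $\bar W_1=BI$ and $\bar b_1=0$.
- Both rows of $\bar W_2$ equal $8d\sigma^\top$, and both entries of $\bar b_2$ equal $-8d(d-\frac12)$.
- All entries of $\bar W_3$ equal $2$, and $\bar b_3=0$.

The function $h_1$ depends on $\xi$ but not on $\sigma$. Say that a query $x$ *hits* if $\sigma_ih_{1,i}(x)>0$ for all $i$. If $x$ does not hit, then $\sigma^\top h_1\le d-1$, and so $z_{2,k}\le-4d+(d+1)\le-2d$. Output $a$ then lies in $[c_a,c_a+12e^{-4d}]$, where $c_a=b_{3,a}-\sum_k(W_3)_{ak}$.

The number $c_a$ depends only on $\xi$ and is uniform modulo $2^{-K}$. So, except with probability $24\cdot2^Ke^{-4d}\le1/8$, neither interval contains a multiple of $2^{-K}$. Fix such a $\xi$, and fix the client's coins. All queries that do not hit now receive one and the same answer, whatever $\sigma$ is.

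Consider the run in which the client always receives this answer. It makes at most $Q$ fixed queries, each of which hits for at most one $\sigma$. For every other $\sigma$, the actual run is this run.

Its output is correct for at most one $\sigma$. Indeed, a symmetry that brings two of our parameter vectors within $1/2$ of each other must fix the first layer, because $\bar W_1=BI$. It cannot change signs in the second layer, because of the biases there. The rows of $W_2$ then force the two sign vectors to agree.

The success probability is thus at most $(Q+1)2^{-d}+1/8$. For this to reach $1/2$ we need $Q\ge\frac38\,2^d-1\ge2^{d-2}$. Signs can be read from rounded answers, so the bound covers them too.

(b) Take $\bar W_{L+1}=0$ and let every entry of $\bar b_{L+1}$ equal $B$. After the perturbation and any small session, each output weight is at most $2$ in absolute value and each output bias is at least $B-2>2w$. Every answer is therefore positive, whatever the hidden layers are. ∎
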